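# Regularization by truncation: What the training of an analytic deep prior computes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic deep prior (ADP) solves an inverse problem by optimizing the operator inside a Tikhonov functional with penalty $\alpha R$. It was introduced together with an algorithm that feeds the output of $L$ proximal gradient layers back into their input and differentiates through these layers only. We ask which regularization this algorithm computes. For $R=\frac12\|\cdot\|^2$ the truncation is harmless: for every $L\ge1$ and small constant step sizes, the algorithm converges linearly to the ADP solution from almost every initial state that fits the data better than zero. For other smooth penalties the ADP solution is in general not even stationary, for any finite $L$. If $\lambda$ is the step size inside the layers, the regularized stationary outputs lie within $O(\lambda\alpha L)$ of classical $\ell^2$ Tikhonov solutions, whatever $R$ is. In denoising, an open set of initial states leads to a rescaled copy of the noisy data, up to an error $O(\lambda L)$.

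## 1 Introduction

A deep image prior [15] reconstructs $x$ from one noisy measurement $y\approx Ax$ by fitting the weights of an untrained network. Dittmer, Kluth, Maass and Otero Baguer [5] proposed a model in which the prior can be read off from the architecture. Their network unrolls the proximal gradient method for

$$J_B(x)=\tfrac12\|Bx-y\|^2+\alpha R(x),$$

with the operator $B$ as its weight. At infinite depth it returns the minimizer $x(B)$ of $J_B$, and training becomes the *analytic deep prior*

$$\min_B F(B),\qquad F(B)=f(x(B)),\qquad f(x)=\tfrac12\|Ax-y\|^2. \tag{1.1}$$

Arndt [2] showed that (1.1) is an Ivanov regularization whose constraint is determined by $R$.

The computations in [5, Appendix III] do not use the gradient of $F$. Let $\varphi_B$ be the $L$-fold composition of the layer

$$x\mapsto \operatorname{Prox}_{\lambda\alpha R}\big(x-\lambda B^*(Bx-y)\big).$$

The algorithm used there, which is also Algorithm 1 of [2], is

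$$z_{k+1}=\varphi_{B_k}(z_k),\qquad B_{k+1}=B_k-\eta\,G(z_k,B_k),\qquad G(z,B)=\nabla_B f(\varphi_B(z)). \tag{1.2}$$

We call it *warm-started training*. Its forward pass becomes infinitely deep, while its backward pass keeps length $L$. Does it regularize with the penalty that was built into the architecture? The answer has two parts.

1. For the Euclidean penalty it does, even with one layer. The truncated direction is a descent direction for $F$ however ill-conditioned $J_B$ is, and the algorithm finds the global minimum of the nonconvex problem (1.1).
2. For other penalties it does not, apart from an exceptional case that we identify exactly. When $\lambda\alpha L$ is small, $R$ essentially only selects the parameter of an $\ell^2$ Tikhonov regularization.

Section 2 fixes the setting and reviews related work. In Section 3 we determine the stationary states of (1.2) and interpret them as regularized solutions. Section 4 treats convergence. The proofs are collected in Appendix II.

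## 2 Warm-started training and related research

### 2.1 The analytic deep prior

Since (1.2) is an algorithm for matrices, we take $X=\mathbb R^n$ with $n\geq2$, $Y=\mathbb R^m$ and $A,B\in\mathbb R^{m\times n}$. Gradients and inner products of matrices refer to the Frobenius norm $\|\cdot\|_F$, and $\|B\|$ is the operator norm. Put

$$\Omega(x)=\langle\nabla R(x),x\rangle,\qquad U=\Big\{x:\ \Omega(x)\le \frac{\|y\|^2}{4\alpha}\Big\}.$$

We make two standing assumptions.

**(A1)** $R\in C^2(X)$, $R(0)=0$, $\nabla R(0)=0$, and $\nabla^2R(x)$ is positive definite for $x\ne0$.

**(A2)** $\nabla f$ does not vanish on $U$.

By (A1), $x(B)$ is unique and $U$ is compact. By [2, Lemmas 3.1 and 3.2], $U$ is exactly the set of all $x(B)$. An *ADP solution* $\hat x$ is therefore a minimizer of $f$ on $U$. Assumption (A2) says that the architecture does regularize, because it cannot represent a least squares solution. It implies

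$$\hat x\in\partial U,\qquad \nabla f(\hat x)+\hat\mu\nabla\Omega(\hat x)=0\quad\text{for some }\hat\mu>0. \tag{2.1}$$

**Definition 2.1** A state $(z,B)$, or its weight $B$, is *admissible* if $\lambda\|B\|^2\le1$. A *stationary state* is an admissible fixed point of (1.2), and $z$ is then its *output*.

### 2.2 Truncated back-propagation

The theory in [5, 2] concerns the minimizers and the exact gradient of (1.1) and of a penalized variant. Arndt compares (1.2) numerically with the Ivanov solution. He finds mostly similar reconstructions, with occasional artifacts, and notes the lack of a convergence guarantee. Salehi, Bubba and Korolev [13] use a different algorithm, which controls the error of the gradient adaptively.

For general bilevel problems, (1.2) is known as iterative differentiation with warm start. Its gradient error decays geometrically in $L$ [14]; see [3, 4, 9] for related work. Ji et al. [7] show that for constant $L$ a nonvanishing error is unavoidable in the worst case. Vicol et al. [16] study the implicit bias of warm starts and of truncation in overparameterized problems, with proofs in the quadratic case, and relate truncation to a damping of the inner Hessian.

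Exact descent for constant $L$ is addressed by Shaban et al. [14] and by Fung et al. [6]. Both assume that the derivative of a layer with respect to the weights has full rank, and [6] also bounds its condition number. For the ADP this derivative loses rank at every solution (Remark 3.1), so neither result applies. Our analysis is built on this loss of rank.

## 3 Stationary states and interpretations

### 3.1 The update direction

For a weight $B$ we abbreviate

$$x=x(B),\quad r=y-Bx,\quad d=r-Bx,\quad g=\nabla f(x),\quad H=\nabla^2R(x).$$

The optimality condition for $J_B$ gives

$$B^*r=\alpha\nabla R(x),\qquad \|d\|^2=\|y\|^2-4\alpha\Omega(x),\qquad \|r\|,\|Bx\|,\|d\|\le\|y\|. \tag{3.1}$$

We further set

$$M=B^*B+\alpha H,\qquad N=I+\lambda\alpha H,\qquad W=N^{-1/2}(I-\lambda B^*B)N^{-1/2},$$

$$K_L=\lambda N^{-1/2}(I+W+\dots+W^{L-1})N^{-1/2},\qquad E(p)=rp^*-Bp\,x^*.$$

If $B$ is admissible, then $0\preceq W\preceq N^{-1}$ and $K_L$ is positive definite.

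**Lemma 3.1** *The truncated direction $G_L(B):=G(x(B),B)$ and, if $M$ is invertible, the true gradient are*

$$G_L(B)=E(K_Lg),\qquad \nabla F(B)=E(M^{-1}g).$$

*For $p\neq0$ we have $E(p)=0$ if and only if $d=0$ and $p$ is a multiple of $x$.*

**Remark 3.1** By (2.1) and (3.1), $d=0$ at every minimizer of $F$, so $E$ has a kernel there. The gradient vanishes because $M^{-1}g$ lies in this kernel, although $g\ne0$. What matters is therefore whether $K_Lg$ has the same direction as $M^{-1}g$.

**Theorem 3.1** *An admissible state $(x,B)$ is stationary if and only if*

$$Bx=\tfrac12y,\qquad B^*y=2\alpha\nabla R(x),\qquad \nabla f(x)+\mu\,\lambda L\,K_L^{-1}x=0 \tag{3.2}$$

*for some $\mu\neq0$. In this case $x\in\partial U$, and $\mu$ has the sign of $\langle y-Ax,Ax\rangle$.*

We call a stationary state *regularized* if $\mu>0$. At the other stationary states, shrinking the output would improve the data fit.

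### 3.2 A single layer

For $L=1$ the weight can be eliminated from (3.2), and a new penalty appears:

$$\Psi(x)=\tfrac12\|x\|^2+\lambda\alpha\big(\Omega(x)-R(x)\big).$$

**Corollary 3.1** *For $L=1$, the stationary outputs are exactly the points $x\in\partial U$ with $4\lambda\alpha^2\|\nabla R(x)\|^2\le\|y\|^2$ that are critical points of*

$$\tfrac12\|Ax-y\|^2+\mu\Psi(x)$$

*for some $\mu\ne0$.*

The inequality only expresses admissibility. It holds on all of $\partial U$ when $\lambda$ is small.

#### 3.2.1 Example

Let $R(x)=\frac12\langle Hx,x\rangle$, for instance a discrete Sobolev penalty. The ADP solution and the regularized stationary outputs for $L=1$ are

$$\hat x=(A^*A+2\hat\mu H)^{-1}A^*y,\qquad x=\big(A^*A+\mu(I+\lambda\alpha H)\big)^{-1}A^*y.$$

In both cases the parameter is fixed by $\langle Hx,x\rangle=\|y\|^2/(4\alpha)$. Thus training replaces $H$ by $I+\lambda\alpha H$. All eigenvectors of $H$ with eigenvalue well below $1/(\lambda\alpha)$ are penalized almost equally.

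**Remark 3.2** The same effect occurs for the elastic net $R=\|\cdot\|_1+\frac\beta2\|\cdot\|^2$. Let $L=1$, and let $x\neq0$ be a stationary output with support $S$ at which the layer is differentiable. Lemma 3.1 holds with $K_1$ equal to $\lambda/(1+\lambda\alpha\beta)$ times the coordinate projection onto $S$. Hence $\nabla f(x)=-\mu x$ on $S$ for some real $\mu$. The term $\operatorname{sign}x$, which characterizes $\ell^1$ regularization, is absent.

### 3.3 Several layers

For $L\ge2$ the last equation in (3.2) depends on $B$. One might hope that some weight makes the ADP solution stationary. The next theorem shows that this freedom does not help.

**Theorem 3.2** *Let $\hat x$ be an ADP solution. If $\hat x$ is a stationary output for some $L$, then*

$$\nabla\Psi(\hat x)\ \text{ is parallel to }\ \nabla\Omega(\hat x). \tag{3.3}$$

*Conversely, under (3.3) every admissible $(\hat x,B)$ with $x(B)=\hat x$ is stationary for every $L$.*

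*If $R$ is positively homogeneous of degree $q$, then (3.3) means that $\nabla R(\hat x)$ is parallel to $\hat x$. For given $y\neq0$ and $\alpha$, this holds for all $A$ satisfying (A2) if and only if $R$ is a multiple of $\|\cdot\|^q$.*

In Example 3.2.1, condition (3.3) requires $\hat x$ to be an eigenvector of $H$. Otherwise no run of (1.2) converges to an admissible state with output $\hat x$, whatever $L$, $\eta$ and the initial state are.

The size of the bias is governed by the product $\lambda\alpha L$.

**Theorem 3.3** *Suppose that $0\prec c_-I\preceq\nabla^2R\preceq c_+I$ and $\lambda\alpha c_+\le1$. Let $x$ be the output of a regularized stationary state, with $\mu$ as in (3.2).*

*(a) The output is close to a classical Tikhonov solution:*

$$\|x-(A^*A+\mu I)^{-1}A^*y\|\le 3c_+\,\lambda\alpha L\,\|x\|.$$

*(b) If $\Omega$ is strongly convex with modulus $c_0$, then*

$$\|x-\hat x\|\le\frac{6c_+}{c_0}\,\frac{\|x\|}{(1+\lambda\alpha c_-)^L-1}.$$

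The constants do not depend on $A$, $B$ or the dimensions. The transition from $\ell^2$ Tikhonov regularization to the intended prior thus takes place at $L\asymp1/(\lambda\alpha)$. This is also the depth scale on which the network solves the inner problem without any warm start.

## 4 Warm-started training and convergence

### 4.1 The Euclidean penalty

In this subsection $R=\frac12\|\cdot\|^2$, as in the experiments of [5]. Then $U$ is the ball of radius $\rho=\|y\|/(2\sqrt\alpha)$, the solution $\hat x$ is unique, and (3.3) holds. The following estimate shows that truncation is also harmless far from the solution.

**Theorem 4.1** *For every $L\ge1$ and every admissible $B$,*

$$\langle\nabla F,G_L\rangle\ge\big(1-(1+\lambda\alpha)^{-L}\big)\|\nabla F\|_F^2,\qquad \langle\nabla F,G_L\rangle\ge\tfrac12\|G_L\|_F^2, \tag{4.1}$$

$$\langle\nabla F,G_L\rangle\ge\sqrt{\frac{\alpha}{2(\alpha+\|B\|^2)}}\;\|\nabla F\|_F\,\|G_L\|_F. \tag{4.2}$$

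The first constant is attained at $B=0$. The second inequality is equivalent to $\|G_L-\nabla F\|_F\le\|\nabla F\|_F$. No rank or conditioning assumption is needed.

Descent alone does not give convergence. The sublevel sets of $F$ are in general unbounded, and $z_k$ lags behind $x(B_k)$. We control the weights by a second Lyapunov function, which grows logarithmically in $B$.

**Theorem 4.2** *Fix $D>0$ and $0\le F_0<\frac12\|y\|^2$, and consider initial states with*

$$\|z_0\|\le D,\qquad \|B_0\|_F\le D,\qquad F(B_0)\le F_0.$$

*There is $\lambda_0>0$ with the following property. For every $\lambda\le\lambda_0$ and every $L\ge1$ there is $\eta_0>0$ such that, for every constant learning rate $0<\eta\le\eta_0$:*

*(a) Every run of (1.2) stays admissible and converges to a state $(x(B_\infty),B_\infty)$ with $\nabla F(B_\infty)=0$.*

*(b) For Lebesgue almost every initial state, $B_\infty$ is a global minimizer of $F$ and $z_k\to\hat x$ at a geometric rate.*

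**Remark 4.1** The initial weight $B_0=A$ used in [5] satisfies $F(A)<\frac12\|y\|^2$. So (a) applies to it, and (b) applies after an arbitrarily small random perturbation of the initial state that has a density. The bound $\lambda\le\lambda_0$ only serves to keep the weights admissible. For any $\lambda$ and small $\eta$, the proof gives the convergence in (a) for every run that stays admissible.

### 4.2 Denoising with a general penalty

We now show that the biased states of Section 3 do attract the algorithm. Let $A=I$. By (A2), $y\notin U$. Since $\Omega$ increases strictly along rays, there is a unique $\theta\in(0,1)$ with $x^\circ=\theta y\in\partial U$.

**Theorem 4.3** *Let $A=I$ and $R\in C^3(X)$, and let $B^\circ$ be any weight with $x(B^\circ)=x^\circ$. There are a neighborhood of $(x^\circ,B^\circ)$ and constants $\varepsilon_0,C>0$ with the following property. If $\lambda L\le\varepsilon_0$ and $0<\eta\le\eta_0(\lambda,L)$, then every run of (1.2) starting in this neighborhood converges geometrically to a stationary state, and*

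$$\Big\|\lim_{k\to\infty}z_k-\theta y\Big\|\le C\lambda L.$$

Up to this error, signal and noise are multiplied by the same factor, so no denoising takes place. In contrast, the ADP solution of Example 3.2.1 is the smoothed signal $(I+2\hat\mu H)^{-1}y$.

### 4.3 A correction by one scalar

By Remark 3.1, the approximation of $M^{-1}$ only has to be exact on the vector $Mx$. This can be arranged by deflation, a standard device for linear systems [10]. It costs one more product with $M$.

**Lemma 4.1** *Let $B$ be admissible with $x=x(B)\ne0$, and put*

$$\widetilde G_L(B)=E\big(cx+K_L(g-cMx)\big),\qquad c=\frac{\langle g,x\rangle}{\langle Mx,x\rangle}.$$

*For every $L$ and every $R$ satisfying (A1), $\widetilde G_L(B)=0$ if and only if $\nabla F(B)=0$.*

## 5 Summary and conclusion

In warm-started training, the forward pass determines the surface $\partial U$ on which a stationary output lies. The backward pass determines which point of this surface is selected. For the Euclidean penalty the selection is correct at every depth, and we proved global convergence. For general penalties it is biased at every finite depth, and a short backward pass replaces the intended prior by the Euclidean one. Experiments with $R=\frac12\|\cdot\|^2$ therefore cannot reveal the bias.

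Our convergence results need small step sizes, and they do not show that the choice $\lambda=\|A\|^{-2}$ of [5] keeps the weights admissible. For non-Euclidean penalties we proved attraction only locally and for denoising. Their global dynamics, and those of the corrected update, remain open.

## Appendix I: A reminder on descent sequences and unstable fixed points

We use two standard tools. The first is [1, Theorem 3.2].

**Lemma A.1** *Let $V$ be real analytic on a Euclidean space, let $c>0$, and let $(w_k)$ be a bounded sequence with*

$$V(w_k)-V(w_{k+1})\ge c\|\nabla V(w_k)\|\,\|w_{k+1}-w_k\|.$$

*Suppose also that $V(w_{k+1})=V(w_k)$ implies $w_{k+1}=w_k$. Then $(w_k)$ converges.*

The second is the saddle avoidance argument of [8, 11]. We include a proof because our map need not be invertible.

**Lemma A.2** *Let $\Phi$ be a polynomial self-map of a Euclidean space with $\det\Phi'\not\equiv0$. The points whose orbit converges to a fixed point at which $\Phi'$ has spectral radius greater than one form a null set.*

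*Proof.* Let $J$ be the derivative at such a fixed point. Split the space into the spectral subspaces $Z_u$ and $Z_c$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms and numbers $a>b>1$ with $|Ju|\ge a|u|$ on $Z_u$ and $|Jw|\le b|w|$ on $Z_c$, and use their maximum on the whole space. Take a closed ball around the fixed point on which $|\Phi'-J|\le\varepsilon<(a-b)/2$.

Suppose two points of the ball differ by $(u,w)$ with $|w|\le|u|$. Their images differ by $(u_+,w_+)$ with $|u_+|\ge(a-\varepsilon)|u|\ge|w_+|$, and $a-\varepsilon>1$. Hence the closed set of points whose orbit stays in the ball meets each translate of $Z_u$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all fixed points in question. Preimages of null sets under $\Phi$ are null, since $\Phi$ is a local diffeomorphism outside a null set. The claim follows by taking a countable union. $\square$

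## Appendix II: Proofs

For $x\ne0$ we write $\Pi=I-xx^*/\|x\|^2$.

### *Proof of Lemma 3.1*

The adjoint of $E$ is $E^*\Delta=\Delta^*r-B^*\Delta x$. Differentiating $B^*(y-Bx)=\alpha\nabla R(x)$ gives

$$x'(B)\Delta=M^{-1}E^*\Delta, \tag{II.1}$$

and hence the formula for $\nabla F$.

At the fixed point $x$, the proximal mapping has derivative $N^{-1}$. A layer therefore has derivative $N^{-1}(I-\lambda B^*B)$ in its input and $\lambda N^{-1}E^*$ in $B$. Summing over the layers gives $\partial_B\varphi_B(x)=K_LE^*$, so $G_L=E(K_Lg)$.

We have $r\ne0$. Indeed, $r=0$ would give $\nabla R(x)=0$, hence $x=0$ and $y=0$, contrary to (A2). If $p\ne0$ and $rp^*=Bp\,x^*$, both sides have rank one, so $p=cx$ with $c\neq0$. Finally, $E(cx)=c\,dx^*$. $\square$

### *Proof of Theorem 3.1*

For admissible $B$, a layer that maps $z$ to $z_+$ satisfies $J_B(z_+)\le J_B(z)-\|z_+-z\|^2/(2\lambda)$. So $\varphi_B(z)=z$ if and only if $z=x(B)$.

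By (A2), $K_Lg\ne0$. By Lemma 3.1, $G_L=0$ then means that $d=0$ and $K_Lg=-\mu\lambda Lx$ with $\mu\neq0$. Together with $B^*r=\alpha\nabla R(x)$, which characterizes $x(B)$, this is (3.2). The remaining claims follow from (3.1) and from $\langle g,x\rangle=-\mu\lambda L\langle K_L^{-1}x,x\rangle$. $\square$

### *Proof of Corollary 3.1*

We have $\lambda K_1^{-1}x=Nx=\nabla\Psi(x)$. The second equation in (3.2) forces $\|B\|\ge2\alpha\|\nabla R(x)\|/\|y\|$. For $x\in\partial U$, the matrix $B=2\alpha\,y\nabla R(x)^*/\|y\|^2$ attains this bound and satisfies the first two equations. $\square$

### *Proof of Theorem 3.2*

Let $B$ be admissible with $x=x(B)\in\partial U$. Then $d=0$, so $B^*Bx=\alpha\nabla R(x)$ and $Mx=\alpha\nabla\Omega(x)$. Put $w=N^{1/2}x$. Since $I-W=\lambda N^{-1/2}MN^{-1/2}$, we obtain

$$w=N^{-1/2}\nabla\Psi(x),\qquad (I-W)w=\lambda\alpha N^{-1/2}\nabla\Omega(x). \tag{II.2}$$

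Now let $x=\hat x$. By (2.1) and (II.2),

$$K_Lg=-\frac{\hat\mu}{\alpha}N^{-1/2}(I-W^L)w.$$

Thus the state is stationary if and only if $w$ is an eigenvector of $W^L$. Since $W\succeq0$, the matrices $W^L$ and $W$ have the same eigenvectors. By (II.2), the condition is (3.3).

If $R$ is homogeneous of degree $q$, then $\Omega=qR$ and $\nabla\Psi=x+\lambda\alpha(q-1)\nabla R$. This gives the stated form of (3.3), which clearly holds for multiples of $\|\cdot\|^q$.

For the converse, take any $x\in\partial U$ and put $v=\nabla R(x)$ and $A=yv^*/(2\langle v,x\rangle)$. Since $U$ is now convex, $x$ maximizes $\langle v,\cdot\rangle$ on $U$. Hence $A$ maps $U$ into $\{ty:t\le\frac12\}$, and $Ax=y/2$. So (A2) holds and $x$ is an ADP solution. It follows that $\nabla R$ is radial on $\partial U$, and by homogeneity everywhere. Therefore $R$ is constant on spheres. $\square$

### *Proof of Theorem 3.3*

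We use (II.2) together with $\|N^{1/2}\|\le\sqrt2$, $\|N^{-1/2}\|\le1$ and $\|\nabla\Omega(x)\|\le2c_+\|x\|$. Let $P(t)=1+t+\dots+t^{L-1}$.

(a) On $[0,1]$ we have $0\le L/P(t)-1\le(L-1)(1-t)$. The upper bound follows from

$$(L-(L-1)t)P(t)=L+\sum_{j=1}^{L-1}(t^j-t^L)\ge L.$$

Hence the vector

$$u:=\lambda LK_L^{-1}x-x=N^{1/2}\big(LP(W)^{-1}-I\big)w+\lambda\alpha Hx$$

satisfies

$$\|u\|\le\big(2\sqrt2(L-1)+1\big)\lambda\alpha c_+\|x\|\le3c_+\lambda\alpha L\|x\|.$$

By (3.2), $(A^*A+\mu I)x=A^*y-\mu u$. It remains to use $\|\mu(A^*A+\mu I)^{-1}\|\le1$.

(b) Since $P(W)^{-1}=(I-W^L)^{-1}(I-W)$, equation (3.2) reads

$$g=-\mu\lambda\alpha L\,(\nabla\Omega(x)+u'),\qquad u'=N^{1/2}W^L(I-W^L)^{-1}N^{-1/2}\nabla\Omega(x).$$

From $\|W\|\le(1+\lambda\alpha c_-)^{-1}$ we get $\|u'\|\le3c_+\|x\|/((1+\lambda\alpha c_-)^L-1)$.

Convexity of $f$ gives $\langle g,x-\hat x\rangle\ge f(x)-f(\hat x)\ge0$. Since $\Omega(x)=\Omega(\hat x)$, we conclude that

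$$\tfrac{c_0}2\|x-\hat x\|^2\le\langle\nabla\Omega(x),x-\hat x\rangle\le\|u'\|\,\|x-\hat x\|.\qquad\square$$

### *Proof of Theorem 4.1*

Write $\Sigma=B^*B$, so that $M=\Sigma+\alpha I$. Using $B^*r=\alpha x$ we find

$$S(p,q):=\langle E(p),E(q)\rangle=\big\langle(\|r\|^2I+\|x\|^2\Sigma)p,q\big\rangle-2\alpha\langle x,p\rangle\langle x,q\rangle.$$

*Step 1: A positivity property.* Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(\alpha)>0$ and

$$\min\Big(\frac s\alpha,\frac\alpha s\Big)\le\frac{\psi(s)}{\psi(\alpha)}\le\max\Big(\frac s\alpha,\frac\alpha s\Big)\qquad(s>0). \tag{II.3}$$

We claim that $S(p,\psi(\Sigma)p)\ge0$ for all $p$.

Normalize $\psi(\alpha)=1$. The function $t/(1+t)^2$ increases on $[0,1]$ and is invariant under $t\mapsto1/t$. Hence (II.3) gives

$$\psi(s)\ge\alpha s\,\frac{(1+\psi(s))^2}{(\alpha+s)^2}\qquad(s\ge0).$$

With $k=M^{-1}(I+\psi(\Sigma))p$ it follows that

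$$\big\langle(\|r\|^2I+\|x\|^2\Sigma)p,\psi(\Sigma)p\big\rangle\ge\alpha\big(\|r\|^2\|Bk\|^2+\|x\|^2\|\Sigma k\|^2\big).$$

On the other hand, $4ab\le(a+b)^2$ yields

$$2\alpha\langle x,p\rangle\langle x,\psi(\Sigma)p\rangle\le\frac\alpha2\langle x,Mk\rangle^2=\frac\alpha2\big(\langle r,Bk\rangle+\langle x,\Sigma k\rangle\big)^2.$$

The Cauchy–Schwarz inequality proves the claim.

*Step 2: Two choices of $\psi$.* Let $b=\|B\|^2$ and

$$T(s)=1-\Big(\frac{1-\lambda\min(s,b)}{1+\lambda\alpha}\Big)^L.$$

Then $K_L=T(\Sigma)M^{-1}$. With $p=M^{-1}g$ and $p_L=T(\Sigma)p$ we have $\nabla F=E(p)$ and $G_L=E(p_L)$. If $b=0$, then $G_L=T(0)\nabla F$ and the theorem is clear, so let $b>0$.

On $[-\alpha,\infty)$ the function $T$ is concave and nondecreasing, with $T(-\alpha)=0$ and $T\le T(b)\le1$. In particular $h(s)=(\alpha+s)/T(s)$ is nondecreasing.

The function $\psi_1=T-T(0)$ is concave and nondecreasing, vanishes at $0$ and is positive at $\alpha$. So it satisfies (II.3), and Step 1 gives

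$$S(p,p_L)\ge T(0)\,S(p,p). \tag{II.4}$$

The function $\psi_2=1/T-1/(2T(b))$ is positive and nonincreasing. Moreover,

$$s\psi_2(s)-\alpha\psi_2(\alpha)=\frac{s-\alpha}2\Big(\frac1{T(s)}-\frac1{T(b)}\Big)+\frac{h(s)-h(\alpha)}2$$

is nonnegative for $s\ge\alpha$ and nonpositive for $s\le\alpha$. So $\psi_2$ satisfies (II.3) as well. Step 1, applied to $p_L$, gives

$$S(p,p_L)\ge\frac{S(p_L,p_L)}{2T(b)}. \tag{II.5}$$

Now (4.1) follows from (II.4) and (II.5). Their geometric mean gives (4.2), because $h(0)\le h(b)$ means $T(0)/T(b)\ge\alpha/(\alpha+b)$. $\square$

### *Proof of Theorem 4.2*

Put $\gamma=\|\nabla F(B)\|_F$ and $g_0=\min_U\|\nabla f\|>0$. Fix $F_1\in(F_0,\frac12\|y\|^2)$. On $\{F\le F_1\}$ we have

$$\|x\|\ge\rho_0:=\big(\|y\|-\sqrt{2F_1}\big)/\|A\|>0.$$

*Step 1: The gradient controls $d$ and $\Pi g$.* For $x\neq 0$ we show

$$\|\Pi g\|\le\frac{2\|B\|}{\|x\|}\gamma,\qquad \|d\|\,\|g\|\le\Big(2\alpha+\frac{4\|y\|\|B\|}{\|x\|}\Big)\gamma. \tag{II.6}$$

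Write $p=M^{-1}g=cx+\pi$ with $\pi\perp x$, and put $k=Bp-cr=B\pi-cd$. Then $\nabla F=r\pi^*-kx^*$, so

$$\gamma^2=\|r\|^2\|\pi\|^2+\|x\|^2\|k\|^2.$$

Also $g=Mp=2\alpha cx+u$ with $u=\alpha\pi+B^*k$. From $\alpha\|x\|\le\|B\|\|r\|$ we get $\|u\|\le2\|B\|\gamma/\|x\|$. This proves the first bound.

From $\alpha\|x\|^2=\langle r,Bx\rangle\le\|r\|\|y\|$ we get

$$2\alpha\|x\|\,|c|\,\|d\|\le2\alpha\|x\|\big(\|k\|+\|B\|\|\pi\|\big)\le\Big(2\alpha+\frac{2\|y\|\|B\|}{\|x\|}\Big)\gamma.$$

Adding $\|d\|\|u\|\le\|y\|\|u\|$ proves the second bound.

*Step 2: A Lyapunov function for the weights.* For $x(B)\ne0$ define

$$\Lambda(B)=\alpha+\|B\Pi\|_F^2+\|y\|^2/\rho_0^2.$$

On $\{F\le F_1\}$ we have $\Lambda\ge\alpha+\|B\|_F^2$. Let $\xi=x'(B)\Delta$. The derivative of $\Pi$ in the direction $\Delta$ is $-(\Pi\xi x^*+x\xi^*\Pi)/\|x\|^2$. Since $Bx=r-d$ and $\Pi B^*r=0$, we obtain

$$\Lambda'(B)\Delta=2\langle B\Pi,\Delta\rangle+\frac{2\langle d,B\Pi\xi\rangle}{\|x\|^2},\qquad \langle B\Pi,E(p)\rangle=0\quad\text{for all }p. \tag{II.7}$$

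The norms of $M^{-1}$, $BM^{-1}$ and $BM^{-1}B^*$ are at most $1/\alpha$, $1/(2\sqrt\alpha)$ and $1$. By (II.1), it follows that $\|\xi\|+\|B\xi\|\le C\|\Delta\|_F$ uniformly in $B$. On $\{F\le F_1\}$ this also gives $\|B\Pi\xi\|\le C\|\Delta\|_F$.

Let $B$ be admissible with $F(B)\le F_1$. Combining (II.7), (II.6) and (4.2) yields

$$|\Lambda'(B)G_L|\le C\sqrt\Lambda\,\gamma\,\|G_L\|_F\le C_1\Lambda\,\langle\nabla F,G_L\rangle.$$

Here $C_1$ depends only on $\alpha$, $\|y\|$, $\rho_0$ and $g_0$. Define $\Theta=\log\Lambda+(C_1+1)F$ and $\kappa=(1+\lambda\alpha)^{-L}$. Then

$$\Theta'(B)G_L\ge F'(B)G_L\ge(1-\kappa)\gamma^2. \tag{II.8}$$

*Step 3: One step of the algorithm.* Fix $\lambda$ and $L$. From now on constants may depend on them. Let $D'=D+2\rho/(1-\kappa)$, and let $\mathcal C$ be the compact set of admissible states with $\|z\|\le D'$. For a state in $\mathcal C$ put $e=z-x(B)$. We mark the next iterate by a subscript $+$.

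The map $\varphi_B$ is a $\kappa$-contraction with fixed point $x(B)$, so $\|z_+\|\le\kappa D'+2\rho\le D'$. By smoothness, $G-G_L=O(\|e\|)$, and by (4.1), $\|G_L\|_F\le2\gamma$. Since $x(\cdot)$ is Lipschitz,

$$\|e_+\|\le\kappa\|e\|+C\eta(\gamma+\|e\|). \tag{II.9}$$

If $F(B)\le F_1$, we also claim that

$$\Lambda'(B)(G-G_L)=O\big(\|e\|(\gamma+\|e\|)\big). \tag{II.10}$$

For the second term of $\Lambda'$ in (II.7) this follows from $d=O(\gamma)$. For the first term, put

$$e_j=W^je,\qquad p_j=\frac{\lambda}{1+\lambda\alpha}W^{L-1-j}\nabla f(x+e_L).$$

The input of layer $j$ is $x+e_j$, so the chain rule gives

$$G(z,B)=\sum_{j=0}^{L-1}\Big(E(p_j)-B(e_jp_j^*+p_je_j^*)\Big).$$

By (II.7), with $\Sigma=B^*B$,

$$\langle B\Pi,G-G_L\rangle=-\sum_{j=0}^{L-1}\Big(\langle\Sigma e_j,\Pi p_j\rangle+\langle e_j,\Pi\Sigma p_j\rangle\Big).$$

By (II.6), $\nabla f(x+e_L)$ is a bounded multiple of $x$ plus $O(\gamma+\|e\|)$. Moreover, $\Sigma x=\alpha x-B^*d=\alpha x+O(\gamma)$. Since $W$ is a polynomial in $\Sigma$, both $\Pi p_j$ and $\Pi\Sigma p_j$ are $O(\gamma+\|e\|)$. This proves (II.10).

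Let $\Xi$ denote $F$ or, if $F(B)\le F_1$, the function $\Theta$. In the latter case $\|x(\cdot)\|\ge\rho_0/2$ on the segment from $B$ to $B_+$ for small $\eta$. Taylor's formula, (II.8) and (II.10) give

$$\Xi(B_+)\le\Xi(B)-\eta(1-\kappa)\gamma^2+C\eta\|e\|(\gamma+\|e\|)+C\eta^2(\gamma^2+\|e\|^2).$$

Fix $\varepsilon>0$ with $\varepsilon(D+\rho)^2\le\min(1,F_1-F_0)$, and put $V_\Xi=\Xi+\varepsilon\|e\|^2$. By (II.9) and Young's inequality there are $c,\eta_0>0$ such that

$$V_\Xi(z_+,B_+)\le V_\Xi(z,B)-c\eta(\gamma^2+\|e\|^2)\qquad(\eta\le\eta_0). \tag{II.11}$$

*Step 4: Proof of (a).* Let

$$\lambda_0^{-1}=\big(\alpha+D^2+\|y\|^2/\rho_0^2\big)\exp\big((C_1+1)F_0+1\big),$$

and let $\lambda\le\lambda_0$. The initial state lies in $\mathcal C$. Suppose that the states up to index $k$ lie in $\mathcal C\cap\{F\le F_1\}$. Then (II.11) gives $F(B_{k+1})\le F_1$ and $\Theta(B_{k+1})\le\Theta(B_0)+1$. Hence

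$$\alpha+\|B_{k+1}\|_F^2\le\Lambda(B_{k+1})\le\lambda_0^{-1}.$$

By induction the whole run lies in $\mathcal C\cap\{F\le F_1\}$ and satisfies $\lambda\|B_k\|^2\le1-\lambda\alpha$.

The function $V=V_F$ is real analytic. Both $\|\nabla V\|$ and the step length are $O(\gamma+\|e\|)$. So (II.11) and Lemma A.1 show that the run converges. By (II.11), the limit has $\gamma=0$ and $e=0$.

*Step 5: All other critical points are unstable.* At a critical point of $F$, Lemma 3.1 gives $d=0$ and $g\parallel Mx=2\alpha x$. Thus $\|x\|=\rho$ and $g=-\nu x$ with $\nu\ne0$. If $\nu>0$, these are the sufficient optimality conditions for the convex problem $\min_Uf$, so $x=\hat x$.

Let $\nu<0$, and consider $B(t)=B+(t-1)rx^*/\|x\|^2$. Since $Bx=r=y/2$ and $\|r\|^2=\alpha\|x\|^2$, we have $B(t)x=tr$ and $B(t)^*r=t\alpha x$. Therefore

$$x(B(t))=\frac{2t}{1+t^2}\,x,\qquad \frac{\mathrm d^2}{\mathrm dt^2}F(B(t))\Big|_{t=1}=\nu\|x\|^2<0.$$

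Hence the Hessian $\mathcal H$ of $V$ at $(x,B)$ has a negative direction.

Let $\Phi$ be the map (1.2) and $J=\Phi'(x,B)$. By Step 4, every possible limit lies in the interior of $\mathcal C$. So $V\circ\Phi\le V-c'\|\nabla V\|^2$ near it, for some $c'>0$ depending on $\eta$. Expanding to second order, with $Q(w)=\frac12\langle\mathcal Hw,w\rangle$, gives

$$Q(Jw)\le Q(w)-c'\|\mathcal Hw\|^2.$$

We also have $\|\mathcal Hw\|^2\ge c''|Q(w)|$ for some $c''>0$. If $Q(w)<0$, it follows that $Q(J^kw)\le(1+c'c'')^kQ(w)$ for all $k$. So $J$ has spectral radius greater than one.

The map $\Phi$ is polynomial. At $(z,B)=(0,0)$ its Jacobian determinant tends to $\kappa^n$ as $\eta\to0$. After decreasing $\eta_0$, Lemma A.2 shows that almost every run has limit output $\hat x$.

*Step 6: The rate.* Near a limit with output $\hat x$, the number $\nu=-\langle g,x\rangle/\|x\|^2$ stays between two positive constants. We insert $g=-\nu x+\Pi g$ into $F-f(\hat x)\le\langle g,x-\hat x\rangle$ and use $\|\hat x\|^2-\|x\|^2=\|d\|^2/(4\alpha)$. This gives

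$$F-f(\hat x)+\frac\nu2\|x-\hat x\|^2\le\frac{\nu\|d\|^2}{8\alpha}+\|\Pi g\|\,\|x-\hat x\|.$$

By (II.6) and Young's inequality, $F-f(\hat x)\le C\gamma^2$, an inequality of the type introduced in [12]. Now (II.11) shows that $V-f(\hat x)$ decays geometrically. The same then holds for $\gamma$, $\|e\|$ and the step lengths. $\square$

### *Proof of Theorem 4.3*

*Step 1: A factorization.* For $B$ near $B^\circ$, choose isometries $O:\mathbb R^{n-1}\to x^\perp$ that depend smoothly on $x=x(B)$. Put

$$q=\frac{K_Lg}{\lambda L},\qquad \omega(B)=(d,O^*q),\qquad \mathcal M(B)(u,w)=\frac{\langle q,x\rangle}{\|x\|^2}\,ux^*+E(Ow),$$

where $(u,w)\in Y\times\mathbb R^{n-1}$. Since $E(x)=dx^*$, we have

$$G_L=\lambda L\,\mathcal M(B)\,\omega(B).$$

The matrices $N^{-1}$ and $N^{-1}(I-\lambda B^*B)$ differ from $I$ by at most $C\lambda$ in the $C^1$ norm near $B^\circ$. For $\lambda L\le1$, it follows that $q-g$ has $C^1$ norm at most $C\lambda L$.

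Let $\omega^0$ and $\mathcal M^0$ be defined with $g=x-y$ in place of $q$. At $B^\circ$ we have $d=0$ and $g=-\mu x$ with $\mu=1/\theta-1>0$. In particular $\omega^0(B^\circ)=0$.

*Step 2: All eigenvalues of $Z=(\omega^0)'(B^\circ)\,\mathcal M^0(B^\circ)$ have positive real part.* We evaluate everything at $B^\circ$. Given $(u,w)$, put

$$\pi=Ow,\qquad \Delta=\mathcal M^0(u,w),\qquad a=\Delta x=-\|x\|^2(\mu u+B\pi),\qquad \xi=x'(B)\Delta.$$

Then $\Delta=r\pi^*+ax^*/\|x\|^2$. Since $Bx=r$, equation (II.1) becomes

$$M\xi=\|r\|^2\pi-\Pi B^*a. \tag{II.12}$$

We have $O^*g=O^*(g+\mu x)$ identically, and $g+\mu x$ vanishes at $B^\circ$. Therefore

$$Z(u,w)=\big(-2(a+B\xi),\ (1+\mu)O^*\xi\big).$$

Extend these linear relations to complex vectors, and suppose that $Z(u,w)=-\zeta(u,w)$ with $\operatorname{Re}\zeta\ge0$. Then $\zeta u=2(a+B\xi)$ and $\zeta\pi=-(1+\mu)\Pi\xi$. With $\sigma=2\mu+\zeta/\|x\|^2$, the formula for $a$ gives

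$$\sigma a=(1+\mu)B\Pi\xi-2\mu B\xi. \tag{II.13}$$

We take the real part of the inner product of (II.12) with $\xi$. Since $\operatorname{Re}\langle\pi,\xi\rangle=-\operatorname{Re}\zeta\,\|\pi\|^2/(1+\mu)\le0$, we obtain

$$\alpha\langle H\xi,\xi\rangle\le-\|B\xi\|^2+\frac{2\mu}{|\sigma|}\|B\xi\|\,\|B\Pi\xi\|-\frac{(1+\mu)\operatorname{Re}\sigma}{|\sigma|^2}\|B\Pi\xi\|^2.$$

The right side is nonpositive, because $(1+\mu)\operatorname{Re}\sigma\ge\mu^2$. Hence $\xi=0$. Then (II.13) gives $a=0$, (II.12) gives $\pi=0$, and finally $u=0$. This proves the claim.

*Step 3: Convergence.* By Step 2 and Lyapunov's matrix equation, there are $\delta>0$ and an inner product, with norm $|\cdot|$, such that $\langle Zv,v\rangle\ge3\delta|v|^2$ for all $v$. Choose a ball $\mathcal B$ around $B^\circ$ and $\varepsilon_0>0$ such that, for $\lambda L\le\varepsilon_0$, all weights in $\mathcal B$ are admissible and

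$$|\omega'(B')\mathcal M(B)-Z|\le\delta\qquad(B,B'\in\mathcal B).$$

Put $e=z-x(B)$ and $\tau=\eta\lambda L$. The layers are nonexpansive, and $R$ is strongly convex near $x^\circ$. So, if $\mathcal B$ is small and $\|e\|$ is below a threshold independent of $\lambda$ and $L$, then $\|z_+-x(B)\|\le\kappa\|e\|$ with $\kappa=\kappa(\lambda,L)<1$. Also $G$ is Lipschitz in $z$ there, since $R\in C^3$. For $B$ in the concentric ball of half the radius and for small $\tau$, we conclude that

$$\begin{aligned}
\|B_+-B\|_F&\le C\tau|\omega|+C'\tau\|e\|,\\
|\omega_+|&\le(1-\delta\tau)|\omega|+C'\tau\|e\|,\\
\|e_+\|&\le\kappa\|e\|+C\|B_+-B\|_F.
\end{aligned}$$

Here $C'$ may depend on $\lambda$ and $L$, but $C$ does not. Let $V=|\omega|+\varepsilon\|e\|$ with $\varepsilon=\delta/(2C^2)$. For sufficiently small $\tau$,

$$V-V_+\ge\frac{\delta\tau}2|\omega|+\frac{\varepsilon(1-\kappa)}2\|e\|\ge\frac{\delta}{2C}\|B_+-B\|_F.$$

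As long as these estimates apply, $V$ decays geometrically and the weights travel a total distance of at most $2CV_0/\delta$. Since $|\omega(B^\circ)|\le C\lambda L$, the initial value $V_0$ is as small as we wish if $\varepsilon_0$ and the initial neighborhood are small. By induction the estimates then apply at every step. The run therefore converges geometrically to a state with $e=0$ and $\omega=0$, which is stationary.

At the limit, $x\in\partial U$ and $\Pi q=0$. Hence $\|\Pi y\|=\|\Pi g\|\le C\lambda L$, so the distance from $x$ to the ray through $y$ is at most a constant times $\lambda L$. This ray crosses $\partial U$ transversally at $x^\circ$, because $\langle\nabla\Omega(x^\circ),x^\circ\rangle>0$. After enlarging $C$, we obtain $\|x-x^\circ\|\le C\lambda L$. $\square$

### *Proof of Lemma 4.1*

Put $u=g-cMx$, so that $u\perp x$. If $u=0$, then $\widetilde G_L=E(cx)=\nabla F$. It therefore suffices to show that $u=0$ whenever one of the two matrices vanishes.

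If $\nabla F=0$, then $g$ is a multiple of $Mx$ by Lemma 3.1, and hence $u=0$. If $\widetilde G_L=0$, then $K_Lu$ is a multiple of $x$ by the same lemma. This gives $\langle K_Lu,u\rangle=0$, and again $u=0$. $\square$
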